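\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator*{\argmax}{arg\,max}

\def\R{\mathbb{R}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\def\cC{\mathcal{C}}
\def\cQ{\mathcal{Q}}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{mainthm}{Main Result}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{ft}[thm]{Fact}

\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\newtheorem{as}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\usepackage[hidelinks]{hyperref}

\title[Partially compact feasible sets]{Nash equilibria of supermodular games with partially compact feasible sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine exactly which sections and projections of a sublattice of a product must be assumed compact (in topologies finer than the interval topologies) to force the sublattice to be complete. The same criterion decides whether all supermodular games on such feasible sets, with payoffs upper semicontinuous in own strategies, have a Nash equilibrium. In particular, compactness of each player's strategy set and feasible deviations suffices for three players, but not for four.
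\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
This note determines how far the joint compactness hypothesis in the theory of supermodular games can be replaced by hypotheses on smaller groups of players. Consider a supermodular game $G=(N,\{S_i\}_{i\in N},S,\{f_i\}_{i\in N})$ as in Definition \ref{df:game}. The feasible profiles form a sublattice $S$ of $\prod_iS_i$ that projects onto each factor, and player $i$, facing $x_{-i}$, chooses from
\[S_i(x_{-i})=\{s\in S_i:(s,x_{-i})\in S\}.\]
Write $E$ for the set of pure Nash equilibria. Throughout Section \ref{sec:intro}, each $S_i$ carries a topology finer than its interval topology, products carry the product topology, and each $f_i(\cdot,x_{-i})$ is upper semicontinuous on $S_i(x_{-i})$.

Building on Topkis \cite{Top79} and Vives \cite{Viv90}, Zhou \cite[Theorem 2]{Zho94} described the equilibria of games without joint constraints.
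\begin{ft}[Zhou]\label{ft:Zhou}
If $N$ is finite, $S=\prod_iS_i$ and every $S_i$ is compact, then $E$ is a nonempty complete lattice.
\end{ft}
Joint constraints were treated by Topkis \cite[Theorem 4.2.1]{Top98} in Euclidean spaces. Yu \cite[Theorem 4.2]{Yu24a} passed to arbitrary lattices and repaired a step of Zhou's proof. (Remark \ref{rk:convention} explains how we read the hypothesis on payoffs.)
\begin{ft}[Topkis, Yu]\label{ft:Yu}
If $N$ is finite and $S$ is closed and compact, then $E$ is a nonempty complete lattice.
\end{ft}
The other results on sublattice constraints known to us keep the hypothesis on $S$. It is assumed in \cite[Theorem 4.12]{Yu24a}, which allows infinitely many players. The later result \cite[Theorem 5.5]{Yu24b} relaxes the semicontinuity and asks that $S$ be subcomplete, which by Fact \ref{ft:compact} is again a form of compactness.

The compactness in Fact \ref{ft:Zhou} is checked one player at a time, while that in Fact \ref{ft:Yu} concerns all players together. The latter implies that the sets $S_i$ and $S_i(x_{-i})$ are compact \cite[Lemma 4.3]{Yu24a}, and one may ask whether these individual conditions are enough. We show that they are enough for two or three players, although with three players $S$ need not be compact. They are not enough for four.

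\begin{eg}\label{eg:four}
Let $S_1=S_2=[-1,0]$, $S_3=S_4=[0,1]$ and $f_i(x)=-|x_i|$. Let $S$ consist of the profiles $x\neq0$ with
\[|x_1|\le2|x_2|,\quad |x_2|\le2|x_1|,\quad x_3\le2x_4,\quad x_4\le2x_3.\]
This is a convex sublattice projecting onto each $S_i$, and the payoffs are linear on it. Every feasible profile has at least two nonzero coordinates, so the removal of $0$ affects none of the sets $S_i(x_{-i})$ with $x\in S$. They are compact intervals. At any $x\in S$, a player with the largest $|x_i|$ gains by halving her strategy, which is feasible. Thus $E=\emptyset$.
\end{eg}

Our main theorem settles every hypothesis of this kind. For $H\subset N$, an \emph{$H$-section} of $S$ is a set $\{y\in S:y_H=x_H\}$ with $x\in S$, so that the players in $H$ are held fixed. For $P\subset N$, let $S_P$ be the projection of $S$ to $\prod_{i\in P}S_i$.

\begin{mainthm}[Theorem \ref{thm:main}]
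Let $N$ be a nonempty set. Let $\cH$ be a family of subsets of $N$ containing every $N\setminus\{i\}$, and let $\cP$ be a family of nonempty subsets of $N$ containing every $\{i\}$. Consider the games as above with player set $N$ whose $H$-sections \textup{($H\in\cH$)} and projections $S_P$ \textup{($P\in\cP$)} are compact. The following are equivalent.
\begin{enumerate}
\item However $\cP$ is colored with two colors, some member of $\cH$ is covered by finitely many members of $\cP$ of one color.
\item In each such game, $E$ is a nonempty complete lattice.
\item Each such game has a Nash equilibrium.
\end{enumerate}
\end{mainthm}

For $n$ players with compact strategy sets, this gives two sharp bounds. Compactness of the joint deviations of all coalitions of size at most $k$ suffices exactly when $k\ge\lfloor n/2\rfloor$ (Corollary \ref{cor:half}). Given compact individual deviations, compactness of the pair projections $S_{\{i,j\}}$ outside the edges of a graph suffices exactly when that graph has no $4$-cycle (Corollary \ref{cor:cycle}).

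The main step is a completeness theorem for sublattices of products (Theorem \ref{thm:complete}), in which the factors are arbitrary complete lattices. The closest earlier result that we know is that a sublattice of a finite product is determined by its projections to pairs of factors (Baker and Pixley \cite{BP75}, Topkis \cite{Top76}). It covers the case where $N$ is finite and $\cP$ contains all pairs. The passage from a complete lattice $S$ to the equilibria uses the methods of Tarski \cite{Tar55}, Topkis \cite{Top79} and Zhou \cite{Zho94}.

Section \ref{sec:lattice} contains the completeness theorem and the examples showing that it is optimal. It also identifies the cases in which $S$ is forced to be subcomplete. Section \ref{sec:game} fixes our conventions on games. The main theorem and its corollaries are proved in Section \ref{sec:main}.

\section{Sublattices of a product}\label{sec:lattice}
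In this section, $N$ is a nonempty set, $\{L_i\}_{i\in N}$ is a family of nonempty complete lattices, and $L=\prod_iL_i$. For $P\subset N$, we put $L_P=\prod_{i\in P}L_i$.

\begin{df}[Interval topology]
The interval topology of a poset is the coarsest topology in which all sets $\{y:y\le x\}$ and $\{y:y\ge x\}$ are closed.
\end{df}

\begin{df}[Subcomplete sublattice]
A sublattice $S$ of a lattice $X$ is subcomplete if $\sup_XA$ and $\inf_XA$ exist and lie in $S$ for each nonempty $A\subset S$.
\end{df}
A sublattice can be a complete lattice in its own order without being subcomplete. This distinction matters below. Compactness enters through a theorem announced by Topkis \cite[p.31]{Top98} and proved by Yu.

\begin{ft}[{\cite[Theorem 2.13]{Yu24a}}]\label{ft:compact}
A nonempty sublattice of a product of lattices is subcomplete exactly when it is compact in the product of the interval topologies of the factors.
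\end{ft}
In particular, a sublattice that is compact in a product of finer topologies is subcomplete.

\begin{df}[Pattern]\label{df:pattern}
A \emph{pattern} on $N$ is a pair $(\cH,\cP)$ of families of subsets of $N$ such that $\emptyset\notin\cP$, and $N\setminus\{i\}\in\cH$ and $\{i\}\in\cP$ for all $i\in N$. A subfamily $\cC\subset\cP$ is \emph{covering} if some member of $\cH$ lies in the union of finitely many members of $\cC$. The pattern \emph{splits} if $\cP$ is the union of two subfamilies, neither of which is covering.
\end{df}
Thus condition (1) of the Main Result says that the pattern does not split.

\begin{df}
A nonempty sublattice $S\subset L$ is \emph{$(\cH,\cP)$-subcomplete} if every $H$-section of $S$ with $H\in\cH$ is subcomplete in $L$, and $S_P$ is subcomplete in $L_P$ for every $P\in\cP$.
\end{df}

Two lemmas prepare the completeness theorem. The first is the compactness argument of de Bruijn and Erd\H{o}s \cite{dBE51}.

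\begin{lm}\label{lm:finite}
If $(\cH,\cP)$ does not split, then there is a finite $\cQ\subset\cP$ such that for every $\cC\subset\cQ$, at least one of $\cC$ and $\cQ\setminus\cC$ is covering.
\end{lm}
\begin{proof}
Each $c\in\{0,1\}^{\cP}$ is constant on some finite covering family $\cQ_c$. The colorings that agree with $c$ on $\cQ_c$ form an open neighborhood of $c$. Finitely many of these neighborhoods cover the compact space $\{0,1\}^{\cP}$. Let $\cQ$ be the union of the corresponding families $\cQ_c$. For $\cC\subset\cQ$, the indicator function of $\cC$ is constant on one of these families, which is then contained in $\cC$ or in $\cQ\setminus\cC$.
\end{proof}

\begin{lm}\label{lm:join}
Let $S\subset L$ be $(\cH,\cP)$-subcomplete, let $A\subset S$ be nonempty, and put $a=\sup_LA$.
\begin{enumerate}
\item\label{it:lift} For each $P\in\cP$, some $z^P\in S$ agrees with $a$ on $P$.
\item\label{it:join} If $z\in S$ and $z_H\ge a_H$ for some $H\in\cH$, then $z\vee a\in S$.
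\end{enumerate}
\end{lm}
\begin{proof}\hfill
\begin{enumerate}
\item The element $a_P$ is the supremum in $L_P$ of a nonempty subset of $S_P$, so it belongs to $S_P$.
\item The elements $z\vee y$ with $y\in A$ lie in the $H$-section through $z$, and their supremum in $L$ is $z\vee a$.\qedhere
\end{enumerate}
\end{proof}

\begin{thm}\label{thm:complete}
If the pattern $(\cH,\cP)$ does not split, then every $(\cH,\cP)$-subcomplete sublattice $S\subset L$ is a complete lattice.
\end{thm}
The idea is to rewrite an infimum over one variable as an iterated infimum over several variables, each of which moves fewer coordinates. This is repeated until every infimum is taken inside a section.
\begin{proof}
If $\emptyset\in\cH$, then $S$ is one of the sections assumed subcomplete. So suppose that $\emptyset\notin\cH$. Then covering families are nonempty. Take $\cQ$ from Lemma \ref{lm:finite}. Fix a nonempty $A\subset S$, take $a$ and the $z^P$ from Lemma \ref{lm:join}, and let
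\[F=\{w\in S:w\ge a\}\]
be the set of upper bounds of $A$ in $S$. The family $\cQ$ is covering, so $a\vee\bigvee_{P\in\cQ}z^P\in F$ by Lemma \ref{lm:join} (\ref{it:join}). Thus $F\neq\emptyset$. We shall prove that $\inf_LF\in S$.

Call a map $\varphi:F\to L$ \emph{local} if for all $i\in N$ and $w,w'\in F$,
\[w_i\le w'_i\ \Longrightarrow\ \varphi(w)_i\le\varphi(w')_i.\]
In that case $\varphi(w)_i$ depends only on $w_i$. For $\cC\subset\cQ$, call $\varphi$ \emph{$\cC$-constant} if $\varphi(w)_i$ is independent of $w$ for every $i\in\bigcup\cC$. Since infima in $L$ are computed coordinatewise, both properties pass to pointwise infima of maps.

\smallskip
\noindent\emph{Claim.} If $\cC\subset\cQ$ and $\varphi:F\to S$ is local and $\cC$-constant, then $\inf_L\varphi(F)\in S$.
\smallskip

We use induction on the size of $\cQ\setminus\cC$. If $\cC$ is covering, then $\varphi(F)$ lies in a single $H$-section with $H\in\cH$, and the claim holds. This includes the case $\cC=\cQ$.

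Otherwise $\cQ\setminus\cC=\{P_1,\dots,P_r\}$ is covering. For $w^1,\dots,w^r\in F$, put
\[m(w^1,\dots,w^r)=a\vee\bigvee_{k=1}^r(z^{P_k}\wedge w^k).\]
The element $z^{P_k}\wedge w^k$ of $S$ agrees with $a$ on $P_k$, whatever $w^k\in F$ is. Hence the join of these $r$ elements lies in $S$ and dominates $a$ on $P_1\cup\dots\cup P_r$. By Lemma \ref{lm:join} (\ref{it:join}), $m$ maps $F^r$ into $F$. Moreover $m(w,\dots,w)\le w$ for $w\in F$, and $\varphi$ is increasing. Therefore the map $\psi_0=\varphi\circ m:F^r\to S$ satisfies
\begin{equation}\label{eq:sameinf}
\inf\nolimits_L\psi_0(F^r)=\inf\nolimits_L\varphi(F).
\end{equation}
As a function of $w^k$ alone, $m$ is local and its coordinates in $P_k$ are constant. So $\psi_0$, as a function of $w^k$ alone, is local and $(\cC\cup\{P_k\})$-constant.

For $1\le k\le r$, define
\[\psi_k(w^{k+1},\dots,w^r)=\inf\nolimits_L\{\psi_0(w^1,\dots,w^r):w^1,\dots,w^k\in F\}.\]
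Suppose that $\psi_{k-1}$ takes its values in $S$, and fix $w^{k+1},\dots,w^r\in F$. The map
\[F\to S,\qquad w\mapsto\psi_{k-1}(w,w^{k+1},\dots,w^r)\]
is a pointwise infimum of local $(\cC\cup\{P_k\})$-constant maps, so it has these two properties. By the induction hypothesis, the infimum of its values lies in $S$. That infimum is $\psi_k(w^{k+1},\dots,w^r)$. Thus $\psi_1,\dots,\psi_r$ take their values in $S$. Since $\psi_r$ is the left side of (\ref{eq:sameinf}), the claim follows.

Apply the claim with $\cC=\emptyset$ to the inclusion $F\to S$. Then $\inf_LF$ lies in $S$ and dominates $a$, so it is the least element of $F$. This means that $\sup_SA$ exists. The hypotheses are unchanged when all orders are reversed, so $\inf_SA$ exists too.
\end{proof}

We turn to the converse. Let $(\cH,\cP)$ be a pattern, and let $\cC\subset\cP$ be a family that is not covering. If $N$ is infinite, let $\Lambda$ be the set of all finite unions of members of $\cC$, the empty union included. If $N$ is finite, let $\Lambda=\{\bigcup\cC\}$. In both cases $\Lambda$ is directed by inclusion, each member of $\cC$ lies in a member of $\Lambda$, and
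\begin{equation}\label{eq:meets}
H\setminus U\neq\emptyset\qquad\text{for all }H\in\cH,\ U\in\Lambda.
\end{equation}
In particular, each $N\setminus U$ is nonempty. Put
\[K=\prod_{U\in\Lambda}\bigl\{u^U\in[0,1]^{N\setminus U}:u^U_i\le2u^U_j\text{ for all }i,j\in N\setminus U\bigr\}.\]
We assign the coordinate $u^U_i$ to the index $i$. So $K$ is a subset of $\prod_{i\in N}[0,1]^{\Lambda(i)}$, where $\Lambda(i)=\{U\in\Lambda:i\notin U\}$, and $u_i=(u^U_i)_{U\in\Lambda(i)}$. Let $\|u_i\|$ be the supremum norm, which is $0$ if $\Lambda(i)$ is empty. Cubes carry the usual product topology, in which order intervals are closed. The set $K$ is a compact convex sublattice. Taking each $u^U$ constant shows that it projects onto every $[0,1]^{\Lambda(i)}$. Finally, put
\[T=\{u\in K:\exists\,U_0\in\Lambda\text{ such that }u^U\neq0\text{ whenever }U_0\subset U\in\Lambda\}.\]

\begin{lm}\label{lm:block}
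The pair $(K,T)$ attached to $\cC$ has the following properties.
\begin{enumerate}
\item\label{it:filter} The set $T$ is a filter of $K$, that is, it is upward closed in $K$ and closed under binary meets. It omits $0$ and contains the constant vector $t\mathbf1$ for $0<t\le1$.
\item\label{it:section} If $u,v\in K$ agree on some $H\in\cH$, then $u\in T$ if and only if $v\in T$.
\item\label{it:proj} For $P\in\cC$ and $u\in K$, some $v\in T$ agrees with $u$ on $P$.
\item\label{it:move} For each nonzero $u\in K$, there are $i\in N$ and $v\in K$ with $v_{-i}=u_{-i}$ and $\|v_i\|<\|u_i\|$.
\end{enumerate}
\end{lm}
\begin{proof}
By the inequalities defining $K$, each block $u^U$ is either zero or positive in all coordinates.
\begin{enumerate}
\item This follows from the preceding observation and the directedness of $\Lambda$.
\item By (\ref{eq:meets}), the blocks $u^U$ and $v^U$ agree in at least one coordinate. So one vanishes exactly when the other does.
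\item Replace $u^U$ by the constant vector $\mathbf1$ for every $U\in\Lambda$ containing $P$. These blocks have no coordinate assigned to $P$.
\item Let $\mu=\sup_j\|u_j\|>0$, and choose $i$ with $\|u_i\|>\mu/2$. For $U\in\Lambda(i)$, let $\mu_U=\sup_{j\notin U}u^U_j$. All coordinates of $u^U$ lie in $[\mu_U/2,\mu_U]$. Replacing $u^U_i$ by $\mu_U/2$ for every $U\in\Lambda(i)$ therefore gives an element $v\in K$, and $\|v_i\|\le\mu/2$.\qedhere
\end{enumerate}
\end{proof}

The union of an ideal and a filter of a lattice is a sublattice. Indeed, the join of two of its elements lies in the filter if one of them does, and in the ideal otherwise. Meets are handled dually. We use this twice.

\begin{eg}\label{eg:split}
Suppose that $\cP=\cC^-\cup\cC^+$, where neither family is covering. Let $(K^\pm,T^\pm)$ be the pair attached to $\cC^\pm$, with index set $\Lambda^\pm$. Put
\[L_i=[-1,0]^{\Lambda^-(i)}\times[0,1]^{\Lambda^+(i)},\qquad \widehat S=\{(-u,v):u\in K^-,\ v\in K^+\},\]
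\[S=\{(-u,v)\in\widehat S:u\in T^-\text{ or }v\in T^+\}.\]
Then $\widehat S$ is a compact sublattice of $\prod_iL_i$. By Lemma \ref{lm:block} (\ref{it:filter}), $S$ is the union of an ideal and a filter of $\widehat S$, hence a sublattice. It is convex, because a proper convex combination of an element of $T^\pm$ and an element of $K^\pm$ lies in $T^\pm$.

Let $H\in\cH$ and $x\in S$. By Lemma \ref{lm:block} (\ref{it:section}), the sets $S$ and $\widehat S$ have the same $H$-section through $x$. By Lemma \ref{lm:block} (\ref{it:proj}), $S_P=\widehat S_P$ for each $P\in\cP$. So all these sections and projections are compact, and $S$ projects onto each $L_i$. By Fact \ref{ft:compact}, $S$ is $(\cH,\cP)$-subcomplete.

However, $S$ is not a complete lattice. It contains $(-t\mathbf1,0)$ and $(0,t\mathbf1)$ for $0<t\le1$. A supremum in $S$ of the first family would lie below every member of the second, so it would be $0$. But $0\notin S$.
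\end{eg}

Thus the hypothesis of Theorem \ref{thm:complete} is necessary. The next theorem shows how far the compactness in Fact \ref{ft:compact} can be weakened if one insists on subcompleteness.

\begin{thm}\label{thm:subcomplete}
For a pattern $(\cH,\cP)$ on $N$, the following are equivalent.
\begin{enumerate}
\item In every product of complete lattices indexed by $N$, each $(\cH,\cP)$-subcomplete sublattice is subcomplete.
\item The pattern does not split, and $\{P\in\cP:i\in P\}$ is covering for every $i\in N$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume (2). Let $S\subset L$ be $(\cH,\cP)$-subcomplete, let $A\subset S$ be nonempty, and put $a=\sup_LA$. By Theorem \ref{thm:complete}, $b=\sup_SA$ exists, and $b\ge a$. Given $i$, choose $P_1,\dots,P_r\in\cP$ with $r\ge1$ that contain $i$ and together cover a member of $\cH$. By Lemma \ref{lm:join}, $w=a\vee\bigvee_kz^{P_k}$ lies in $S$. Hence $b_i\le w_i=a_i$. Thus $a=b\in S$. Infima are treated dually.

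Assume (1). By Example \ref{eg:split}, the pattern does not split. Suppose that $\cC=\{P\in\cP:i\in P\}$ is not covering for some $i$, and let $(K,T)$ be attached to it. Assign one more coordinate $e\in[0,1]$ to the index $i$, and put
\[S=(T\times[0,1])\cup(K\times\{0\}).\]
This is the union of a filter and an ideal of $K\times[0,1]$. For $H\in\cH$, Lemma \ref{lm:block} (\ref{it:section}) shows that each $H$-section of $S$ is an $H$-section of $K\times[0,1]$ or of $K\times\{0\}$. For $P\in\cP$, the sets $S$ and $K\times[0,1]$ have the same projection to $P$: use Lemma \ref{lm:block} (\ref{it:proj}) if $i\in P$, and set $e=0$ otherwise. By Fact \ref{ft:compact}, $S$ is $(\cH,\cP)$-subcomplete. Yet the elements $(t\mathbf1,1)\in S$ with $0<t\le1$ have coordinatewise infimum $(0,1)\notin S$, contradicting (1).
\end{proof}

\section{Supermodular game}\label{sec:game}
We now specify the class of games, and record the two standard arguments that lead from a complete feasible lattice to the equilibria.

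\begin{df}\label{df:game}
A \emph{supermodular game} $G=(N,\{S_i\}_{i\in N},S,\{f_i\}_{i\in N})$ consists of
\begin{itemize}
\item a nonempty set $N$, and a lattice $S_i$ for each $i\in N$;
\item a nonempty sublattice $S\subset\prod_iS_i$ that projects onto each $S_i$;
\item functions $f_i:S\to\R$ such that for all $x,y\in S$ with $x_{-i}\le y_{-i}$,
\begin{equation}\label{eq:super}
f_i(x)+f_i(y)\le f_i(x\wedge y)+f_i(x\vee y).
\end{equation}
\end{itemize}
For $x\in S$, put
\[Y_i(x)=\argmax_{s\in S_i(x_{-i})}f_i(s,x_{-i}).\]
The set of Nash equilibria is $E=\{x\in S:x_i\in Y_i(x)\text{ for all }i\in N\}$.
\end{df}

\begin{rk}\label{rk:convention}
Let $S_{-i}=S_{N\setminus\{i\}}$. Inequality (\ref{eq:super}) holds if $f_i$ is defined on $S_i\times S_{-i}$, is supermodular in the first variable and has increasing differences there. This is the setting of Topkis's monotonicity theorem \cite[Theorem 2.8.1]{Top98}, on which the proof of \cite[Theorem 4.2]{Yu24a} relies.

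The wording of \cite[Definition 3.8]{Yu24a} asks only for supermodularity on each $S_i(x_{-i})$ and for increasing differences on rectangles contained in $S$. This follows from (\ref{eq:super}), and is equivalent to it when $S$ is a product or the $S_i$ are chains. In general it does not make best responses increasing, as one sees from $S=\{((a,b),b):a,b\in\{0,1\}\}$ and $f_1=|a-b|$. We therefore use (\ref{eq:super}) throughout, also in Fact \ref{ft:Yu}. Our games without equilibria are supermodular under each of these conventions.
\end{rk}

\begin{lm}\label{lm:increasing}
In a supermodular game, let $x\le x'$ in $S$, $s\in Y_i(x)$ and $s'\in Y_i(x')$. Then $s\wedge s'\in Y_i(x)$ and $s\vee s'\in Y_i(x')$. In particular, $Y_i(x)$ is a sublattice of $S_i$.
\end{lm}
\begin{proof}
The meet and the join of $(s,x_{-i})$ and $(s',x'_{-i})$ are the feasible profiles $(s\wedge s',x_{-i})$ and $(s\vee s',x'_{-i})$. They give player $i$ at most $f_i(s,x_{-i})$ and $f_i(s',x'_{-i})$ respectively. By (\ref{eq:super}), equality holds in both cases.
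\end{proof}

The next lemma is the argument of Tarski \cite{Tar55} and Zhou \cite{Zho94}, with one player moving at a time as in Topkis's round-robin method \cite{Top79}. We give the details because suprema in $S$ need not be coordinatewise.

\begin{lm}\label{lm:Tarski}
In a supermodular game, suppose that $S$ is a complete lattice and that each $Y_i(x)$ is a nonempty subcomplete sublattice of $S_i$. Then $E$ is a nonempty complete lattice.
\end{lm}
\begin{proof}
It suffices to find a least upper bound in $E$ for each $A\subset E$, including the empty set. Let $a=\sup_SA$, which is $\min S$ if $A=\emptyset$, and let $X=\{x\in S:x\ge a\}$.

Take $x\in X$ and $i\in N$. For $e\in A$, Lemma \ref{lm:increasing} gives $e_i\le\max Y_i(x)$. So the feasible profile $(\max Y_i(x),x_{-i})$ is an upper bound of $A$, and hence dominates $a$. Therefore $\{s\in Y_i(x):s\ge a_i\}$ is nonempty. By subcompleteness it has a least element $r_i(x)$, which depends only on $x_{-i}$. If $x\le x'$ in $X$, then $r_i(x)\wedge r_i(x')$ lies in $Y_i(x)$ and dominates $a_i$, so $r_i(x)\le r_i(x')$. Thus
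\[\gamma_i:X\to X,\qquad x\mapsto(r_i(x),x_{-i})\]
is increasing.

The set $D=\{x\in X:\gamma_i(x)\le x\text{ for all }i\}$ contains $\max S$. Let $d=\inf_SD$, an element of $X$. For $x\in D$, one has $\gamma_i(d)\le\gamma_i(x)\le x$. Hence $\gamma_i(d)\le d$ for all $i$.

Fix $j\in N$ and put $d'=\gamma_j(d)\le d$. Then $r_j(d')=r_j(d)=d'_j$. For $i\neq j$, one has $r_i(d')\le r_i(d)\le d_i=d'_i$. So $d'\in D$, which forces $d'=d$. As $j$ is arbitrary, $d\in E$. Finally, an equilibrium that is an upper bound of $A$ lies in $D$, so it dominates $d$. Thus $d=\sup_EA$.
\end{proof}

\section{Main results}\label{sec:main}
Fix a nonempty set $N$, finite or not. Given a pattern $(\cH,\cP)$ on $N$, we consider supermodular games with player set $N$ and topologies $\tau_i$ on the $S_i$ subject to the following conditions.

\begin{as}\label{as}\hfill
\begin{itemize}
\item Each $\tau_i$ contains the interval topology of $S_i$.
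\item The $H$-sections of $S$ for $H\in\cH$, and the projections $S_P$ for $P\in\cP$, are compact in the products of the $\tau_i$.
\item Each payoff $f_i(\cdot,x_{-i})$ with $x\in S$ is upper semicontinuous on $S_i(x_{-i})$.
\end{itemize}
\end{as}

\begin{thm}\label{thm:main}
For a pattern $(\cH,\cP)$ on $N$, the following are equivalent.
\begin{enumerate}
\item The pattern does not split.
\item In every supermodular game satisfying Assumption \ref{as}, $E$ is a nonempty complete lattice.
\item Every supermodular game satisfying Assumption \ref{as} has a Nash equilibrium.
\end{enumerate}
If the pattern splits and $N$ is finite, then \textup{(3)} fails for a game in which each $S_i$ is a compact interval or a point, $S$ is a convex polytope with one vertex removed, and the payoffs are linear.
\end{thm}

The proof uses one lemma for each direction.

\begin{lm}\label{lm:best}
Under Assumption \ref{as}, each $S_i$ is a complete lattice, $S$ is $(\cH,\cP)$-subcomplete, and each $Y_i(x)$ is a nonempty subcomplete sublattice of $S_i$.
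\end{lm}
\begin{proof}
Since $\{i\}\in\cP$, the lattice $S_i$ is compact. The first two assertions now follow from Fact \ref{ft:compact}. Since $N\setminus\{i\}\in\cH$, the nonempty set $S_i(x_{-i})$ is a continuous image of a compact section. By upper semicontinuity, $Y_i(x)$ is a nonempty closed subset of it, hence compact. It is a sublattice by Lemma \ref{lm:increasing}, so Fact \ref{ft:compact} applies again.
\end{proof}

\begin{lm}\label{lm:none}
Suppose that $(\cH,\cP)$ splits. Take $S$ and $S_i=L_i$ from Example \ref{eg:split}, and put
\[f_i(-u,v)=-\|u_i\|-\|v_i\|.\]
This is a supermodular game that satisfies Assumption \ref{as} and has no Nash equilibrium.
\end{lm}
\begin{proof}
For $s,s'$ in a cube $[0,1]^I$, one has
\[\|s\vee s'\|=\max(\|s\|,\|s'\|),\qquad \|s\wedge s'\|\le\min(\|s\|,\|s'\|).\]
So $-\|\cdot\|$ is supermodular, and it stays so when the order is reversed. Hence $f_i$ is a supermodular function on $S_i$ that does not depend on the other players, and (\ref{eq:super}) holds. The norm is a supremum of continuous functions, so $f_i$ is upper semicontinuous. The required compactness was checked in Example \ref{eg:split}.

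Let $x=(-u,v)\in S$. Then $u\neq0$ or $v\neq0$. Applying Lemma \ref{lm:block} (\ref{it:move}) to a nonzero one and leaving the other unchanged, we get a player $i$ and a point $y\in\widehat S$ with $y_{-i}=x_{-i}$ and $f_i(y)>f_i(x)$. As $N\setminus\{i\}\in\cH$, Lemma \ref{lm:block} (\ref{it:section}) gives $y\in S$. So $x\notin E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (1). By Lemma \ref{lm:best} and Theorem \ref{thm:complete}, $S$ is a complete lattice. Lemmas \ref{lm:best} and \ref{lm:Tarski} then give (2). Clearly (2) implies (3). By Lemma \ref{lm:none}, (3) implies (1).

For the last assertion, consider the game of Lemma \ref{lm:none} with $N$ finite. Each $K^\pm$ has a single block, whose coordinates are indexed by $M^\pm=N\setminus\bigcup\cC^\pm$, and $T^\pm=K^\pm\setminus\{0\}$. Every singleton belongs to $\cC^-$ or $\cC^+$, so $M^-\cap M^+=\emptyset$. Thus $S_i$ is $[-1,0]$ for $i\in M^-$, is $[0,1]$ for $i\in M^+$, and is a point otherwise. The payoff is $x_i$, $-x_i$ or $0$ accordingly, and $S$ is the polytope $\widehat S$ without its vertex $0$.
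\end{proof}

\begin{rk}
A pattern with $\emptyset\in\cH$ does not split, so Theorem \ref{thm:main} contains Facts \ref{ft:Zhou} and \ref{ft:Yu}. In the counterexamples with $N$ finite, each $M^\pm$ has at least two elements by (\ref{eq:meets}). For $i\in M^+$ one has
\[S_i(x_{-i})=\Bigl[\tfrac12\max_{j\in M^+\setminus\{i\}}x_j,\ \min\bigl(1,2\min_{j\in M^+\setminus\{i\}}x_j\bigr)\Bigr],\]
and similarly for $i\in M^-$. So the payoffs and the constraint correspondences are continuous. The additional hypotheses of \cite[Theorem 4.12]{Yu24a} therefore do not restore existence for any splitting pattern on a finite set.
\end{rk}

Call a pattern \emph{sufficient} if it satisfies the equivalent conditions of Theorem \ref{thm:main}. In the first corollary, the strategy sets are assumed compact, as is the set of feasible joint deviations of any coalition of at most $k$ players.

\begin{cor}\label{cor:half}
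Let $|N|=n$ and $1\le k\le n$. Let $\cP$ consist of the singletons, and let $\cH=\{H:|N\setminus H|\le k\}$. This pattern is sufficient if and only if $k\ge\lfloor n/2\rfloor$. In particular, the pattern requiring only compactness of the $S_i$ and the $S_i(x_{-i})$ is sufficient if and only if $n\le3$.
\end{cor}
\begin{proof}
A family of singletons fails to be covering exactly when it omits at least $k+1$ players. So the pattern splits exactly when $N$ contains two disjoint sets of size $k+1$, that is, when $n\ge2k+2$.
\end{proof}

\begin{rk}
The case of three players is not a consequence of Fact \ref{ft:Yu}. The sublattice
\[\{x\in[0,1]^3:x_1\le2x_2,\ x_2\le2x_1,\text{ and }(x_1>0\text{ or }x_3=0)\}\]
projects onto each factor, and all its sets $S_i(x_{-i})$ are compact. It is not subcomplete, since it contains $(t,t,1)$ for $0<t\le1$ but not $(0,0,1)$. By Fact \ref{ft:compact}, no choice of topologies finer than the interval topologies makes it compact. More generally, by Theorem \ref{thm:subcomplete}, the pattern of Corollary \ref{cor:half} forces subcompleteness only when $k\ge n-1$.
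\end{rk}

For finite $N$, the constraint $S$ is the conjunction of the bilateral constraints $S_{\{i,j\}}$ \cite{Top76}. The next corollary says which of them may be exempted from compactness.

\begin{cor}\label{cor:cycle}
Let $\Gamma$ be a simple graph on a finite set $N$. Let $\cH$ consist of the sets $N\setminus\{i\}$, and let $\cP$ consist of the singletons and of the pairs that are not edges of $\Gamma$. This pattern is sufficient if and only if $\Gamma$ contains no cycle of length $4$.
\end{cor}
\begin{proof}
A subfamily of $\cP$ fails to be covering exactly when its union omits at least two players. Suppose that $\cP=\cC^-\cup\cC^+$ with neither family covering, and put $M^\pm=N\setminus\bigcup\cC^\pm$. No member of $\cP$ meets both $M^-$ and $M^+$. So these sets are disjoint, and every pair with one end in each is an edge. As both have at least two elements, $\Gamma$ contains a $4$-cycle.

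Conversely, let $M^-$ and $M^+$ be the two pairs of opposite vertices of a $4$-cycle. Each member of $\cP$ misses $M^-$ or $M^+$, so the families $\{P\in\cP:P\cap M^\pm=\emptyset\}$ split the pattern.
\end{proof}

\begin{rk}
The maximal number of edges of a graph on $n$ vertices without a $4$-cycle is $(\frac12+o(1))n^{3/2}$ \cite{Bro66,ERS66}. This is therefore the largest number of bilateral constraints that can be exempted in Corollary \ref{cor:cycle}. By Theorem \ref{thm:subcomplete}, the same pattern forces $S$ to be subcomplete only when $\Gamma$ is a matching, which has at most $n/2$ edges.
\end{rk}

The last corollary allows infinitely many players.

\begin{cor}\label{cor:infinite}
Let $N$ be arbitrary, and let $\cP$ consist of the singletons. A pattern $(\cH,\cP)$ is sufficient if and only if every coloring of $N$ with two colors makes some finite member of $\cH$ monochromatic.
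\end{cor}
\begin{proof}
A family of singletons is covering exactly when its union contains a finite member of $\cH$.
\end{proof}

\begin{rk}
For instance, with compact strategy sets and compact individual deviations, it suffices to find three players such that holding any two of them fixed leaves compact sections. In the other direction, let $N$ be infinite, let $\cH$ consist of all infinite subsets, and let $\cP$ consist of all nonempty finite subsets. Then $\cP$ itself is not covering, so even this pattern is not sufficient.
\end{rk}

\end{document}
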